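# Sharp Order Barriers for Discrete Mechanical Systems with One Unactuated Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete method of controlled Lagrangians, the plant is represented by an unforced difference equation for its configurations. We determine how accurate such an equation can be. Near a linearly controllable equilibrium of a mechanical system with one unactuated direction, the highest order of a smooth, consistent $r$-step shape equation is $2\lfloor 3r/4\rfloor$. The only exception is an unactuated direction that is parallel in the kinetic energy metric, for which it is $4\lfloor r/2\rfloor$. For the cart-pendulum, no smooth, consistent discrete Lagrangian with an unforced shape equation follows both the undamped and the damped closed loop with error $o(h^2)$, whatever discrete controls are applied.

## I. Introduction

Stabilization by controlled Lagrangians was developed by Bloch, Leonard, and Marsden [1] and, with potential shaping, by Bloch, Chang, Leonard, and Marsden [2]. Its discrete counterpart is due to Bloch, Leok, Marsden, and Zenkov [3], [4], [5]. In [4] the plant is discretized first, by the midpoint rule with step $h$. The control then enters the group equation, while the shape equation remains unforced and is the same for every controller. The model is second-order accurate, and we ask whether a better discretization would do more.

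The theory of variational integrators suggests that it would. Free motions can be approximated to any order; see Marsden and West [6] and Patrick and Cuell [7]. So can forced motions; see Ober-Blöbaum, Junge, and Marsden [8] and Martín de Diego and Sato Martín de Almagro [9]. Those discrete forces, however, are built from the given force law or from control values inside the step, and they generally act in the shape equation too.

For digital control, Kotyczka and Thoma [10] use a second-order symplectic model on phase space. The closest obstructions we know are those of Grüne, Worthmann, and Nešić [11], who characterize when a held input reproduces one step of a given closed loop to a prescribed order. Their results concern the full state of the true plant. Ours concern the configurations of a discrete model, with arbitrary inputs, over a time interval.

We treat systems with one unactuated direction near a linearly controllable equilibrium. We allow any smooth, consistent relation between $r+1$ consecutive configurations, in the sense of Definition 1, whether or not it is variational. For every $r\ge2$ we find the highest possible order. Unless the unactuated direction is parallel, it is $2\lfloor 3r/4\rfloor$. The case $r=2$ shows that the order obtained in [4] for the cart-pendulum is optimal, and that even the exact discrete Lagrangian does not improve it. For the systems of [4] we also prove matching upper and lower bounds on the global error, with the lower bounds attained along closed loops of controlled Lagrangians.

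The prototype of such results is the barrier of Dahlquist [12] for ordinary differential equations. His barrier comes from a stability requirement, whereas ours needs none. Its algebraic part is a simultaneous approximation of $\log z$ and $\log^2z$. Hermite–Padé approximation of powers of the logarithm is classical; see Mahler [13]. For the relation of such approximations to difference formulas see Weideman [14] and Bernier [15]. The new points are that underactuation forces this problem on every nonlinear model, and that its solutions produce nonlinear models of full order.

Section II defines the models, and Section III solves the approximation problem. The barrier is proved in Section IV and applied to controlled Lagrangians in Section V.

## II. An Overview of Shape Equations

All data are $C^\infty$. Configurations lie near $0\in\mathbb R^n$, $n\ge2$, and all curves have $(q,\dot q)$ near the origin. The Lagrangian is $\frac12\langle\dot q,\dot q\rangle-V(q)$, and $\nabla$ is the Levi-Civita connection of the metric.

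Let the control forces span the annihilator of a unit vector field $\nu$, and put $N=\langle\nu,\cdot\rangle$. The *shape equation* is
$$
E[q]:=N(q)\ddot q+N_k\Gamma^k_{ij}\dot q^i\dot q^j+(\nu V)(q)=0. \tag{1}
$$
The other $n-1$ equations only determine the control, so we call every smooth solution of (1) on an open interval a *motion*. We assume throughout that
$$
(\nu V)(0)=0,\qquad d(\nu V)_0\big|_{\ker N(0)}\ne0. \tag{2}
$$
This says that $0$ is an equilibrium with controllable linearization. We speak of the *parallel case* if $\nabla\nu=0$ on some neighborhood of $0$, and of the *nonparallel case* otherwise.

The linearization of (1) along a motion has the form
$$
\frac{d^2}{dt^2}(NJ)=B\dot J+CJ,\qquad B=2\nabla_{\dot q}N, \tag{3}
$$
with a smooth covector $C(t)$. Since $\nu$ has unit length, $B\nu=0$. At the equilibrium, $B=0$ and $C=-d(\nu V)_0$.

Near $t=0$, every solution $J$ of (3) is tangent to a smooth family of motions. Indeed, if $N_1\neq0$, prescribe the coordinates $q^i+\lambda J^i$ for $i>1$ and solve (1) for the first coordinate, with the initial data of $q^1+\lambda J^1$.

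The systems of [4] have $q=(\phi,s)$, a force acting on $s$, and
$$
L=\tfrac12\big(\alpha\dot\phi^2+2\beta(\phi)\dot\phi\dot s+\gamma\dot s^2\big)-V_1(\phi)-V_2(s), \tag{4}
$$
where $\beta(0)\ne0$, $V_1'(0)=0$, and $V_1''(0)<0$. Here $\nu=\partial_\phi/\sqrt\alpha$ and
$$
\sqrt\alpha\,E[q]=\alpha\ddot\phi+\beta(\phi)\ddot s+V_1'(\phi). \tag{5}
$$
Condition (2) holds, and $B=2\beta'\dot\phi\,ds/\sqrt\alpha$. The parallel case is therefore that of $\beta$ constant near $0$. The pendulum on a cart moving on an incline of angle $|\psi|<\pi/2$ has $\beta=ml\cos(\phi-\psi)$ and is nonparallel.

Write $\Delta q_k=q_{k+1}-q_k$ and $v_k=\Delta q_k/h$.

**Definition 1.** For $r\ge2$, an ***$r$-step model*** is a scalar equation
$$
\Phi(q_k,v_k,\dots,v_{k+r-1},h)=0,
$$
where $\Phi$ is smooth near the origin and is linear in the velocities at $h=0$. Its ***residual*** $R_h[q](t)$ is $h^{-1}\Phi$ evaluated on $q(t),q(t+h),\dots,q(t+rh)$. We require consistency: for some smooth nonvanishing function $\mu(q)$ and every smooth curve, $R_h[q]\to\mu E[q]$ as $h\to0$.

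Write $\Phi(q,v_0,\dots,v_{r-1},0)=\sum_j\Lambda_j(q)v_j$. Along a curve, $v_j=\dot q+(j+\frac12)h\ddot q+O(h^2)$, so consistency gives
$$
\sum_j\Lambda_j=0,\qquad \sum_j j\Lambda_j=\mu N. \tag{6}
$$
In particular, the residual is smooth through $h=0$, jointly in $t$, $h$, and any parameters of the curve. We denote its Taylor expansion by $\sum_i\tau_i(t)h^i$.

The basic example is the discrete shape equation
$$
\partial_{\phi_k}\big[L^d(q_{k-1},q_k)+L^d(q_k,q_{k+1})\big]=0 \tag{7}
$$
of a discrete Lagrangian $L^d(q_0,q_1)=h\mathcal L(q_0,v_0,h)$, with $\mathcal L$ smooth and $\mathcal L(\cdot,\cdot,0)=L$. It is the two-step model
$$
\Phi=\mathcal L_{\dot\phi}(q_1,v_1,h)-\mathcal L_{\dot\phi}(q_0,v_0,h)-h\mathcal L_\phi(q_1,v_1,h),\qquad q_1=q_0+hv_0.
$$
The midpoint Lagrangian is of this type. So is the exact discrete Lagrangian, because the map $\dot q(0)\mapsto(q(h)-q(0))/h$ along free motions is smooth and equals the identity at $h=0$.

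**Definition 2.** A model has ***order*** $p$ if $R_h[q]=O(h^p)$ along all motions with $(q,\dot q)$ in some neighborhood of the origin. For a motion whose domain contains $[0,T]$, the ***global error*** is
$$
\operatorname{err}_h(q)=\inf\ \max_{0\le kh\le T}|q_k-q(kh)|,
$$
where the infimum is over all solutions $(q_k)_{0\le kh\le T}$ of the model.

The infimum allows any initial data and any discrete controls, even those chosen with knowledge of the whole motion.

## III. Simultaneous Multistep Formulas

Let $a(z)=\sum_{j=0}^r a_jz^j$, $b(z)$, and $c(z)$ be real polynomials of degree at most $r$. For $p\ge1$ consider the conditions
$$
a(e^x)-x\,b(e^x)=O(x^{p+2}), \tag{8}
$$
$$
a(e^x)-x^2c(e^x)=O(x^{p+2}),\qquad c(1)=1. \tag{9}
$$
The two estimates say, respectively, that
$$
\sum a_jf(j)=\sum b_jf'(j),\qquad \sum a_jf(j)=\sum c_jf''(j) \tag{10}
$$
for all polynomials $f$ of degree at most $p+1$. Condition (9) includes the normalization
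$$
\sum a_j=\sum ja_j=0,\qquad \sum j^2a_j=2. \tag{11}
$$
Part (b) of the next lemma is a standard Padé argument (compare [15]), included for completeness.

**Lemma 3.** *Let $r\ge2$.*

*(a) Conditions (8) and (9) can hold together if and only if $p\le2\lfloor3r/4\rfloor$.*

*(b) Condition (9) can hold if and only if $p\le4\lfloor r/2\rfloor$.*

*Proof.* Put $f^*(z)=z^rf(1/z)$. Each condition is preserved by $(a,b,c)\mapsto(a^*,-b^*,c^*)$, so we may *symmetrize* a solution by averaging it with its image. The left-hand sides of the estimates, multiplied by $e^{-rx/2}$, are then even in $x$. An odd $p$ thus improves to $p+1$, and it suffices to consider even $p$.

(a) We may assume $\ell:=p-r\ge0$. Define
$$
W(\zeta)=\frac{d^p}{dz^p}\Big|_{z=1}z^\zeta c(z)=\sum_{j=0}^r c_j(\zeta+j)(\zeta+j-1)\cdots(\zeta+j-p+1).
$$
This is a polynomial of degree at most $p$, in which the coefficient of $\zeta^p$ is $c(1)$. Moreover,
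$$
W^{(i)}(\zeta)=\frac{d^p}{dz^p}\Big|_{z=1}z^\zeta c(z)\log^iz. \tag{12}
$$

Suppose (8) and (9) hold. Then $c$, $c\log z$, and $c\log^2z$ agree with $c$, $b$, and $a$ up to $O((z-1)^{p+1})$. For $\zeta=0,\dots,\ell-1$, these three polynomials still have degree below $p$ after multiplication by $z^\zeta$. By (12), $W$ has a triple zero at each such $\zeta$. Hence
$$
3(p-r)\le p.
$$
For even $p$ this is the stated bound.

Conversely, let $p=2\lfloor3r/4\rfloor$, so that $\ell\ge0$ and $3\ell\le p$. The linear map $c\mapsto W$ takes values in the space of polynomials of degree at most $p$ that vanish at $0,\dots,\ell-1$. This space has dimension $r+1$. The values $W(\ell),\dots,W(p)$ determine $c_r,\dots,c_0$ successively, so the map is bijective. Choose $c$ with
$$
W(\zeta)=\zeta^{p-3\ell}\prod_{j=0}^{\ell-1}(\zeta-j)^3.
$$
Then $c(1)=1$. By (12) and linearity, the $p$th derivative of $(z-1)^jc(z)\log^iz$ vanishes at $1$ for $0\le j<\ell$ and $i=1,2$. Thus the Taylor coefficients of $c\log^iz$ of orders $r+1,\dots,p$ vanish.

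Let $b$ and $a$ be the Taylor polynomials of degree $r$ of $c\log z$ and $c\log^2z$ at $1$. Then
$$
b(e^x)-xc(e^x)=O(x^{p+1}),\qquad a(e^x)-x^2c(e^x)=O(x^{p+1}).
$$
Symmetrization preserves both estimates and improves the second to $O(x^{p+2})$. This gives (8) and (9).

(b) If $r$ is odd, the symmetrized $a$ and $c$ vanish at $-1$ and may be divided by $(z+1)/2$. It therefore suffices to treat $r=2\ell$. With $u=z-2+z^{-1}$ and $z=e^x$, write
$$
z^{-\ell}a=uA(u),\quad \deg A<\ell,\qquad z^{-\ell}c=\sum_{i=0}^\ell \hat c_iu^i,\quad \hat c_0=1.
$$
The power series of $\operatorname{arsinh}^2$ gives
$$
\frac{x^2}{u}=\sum_{k\ge0}\frac{2(k!)^2}{(2k+2)!}(-u)^k=\int\frac{d\mathfrak m(\lambda)}{1+\lambda u},
$$
where $\mathfrak m$ is the image of Lebesgue measure on $[0,1]^2$ under $(\theta,t)\mapsto\theta t(1-t)$.

A suitable $A$ exists exactly when the coefficients of $u^\ell,\dots,u^{p/2-1}$ in $(x^2/u)\sum\hat c_iu^i$ vanish. Equivalently, the polynomial $\sum\hat c_i(-\lambda)^{\ell-i}$, of exact degree $\ell$, is $\mathfrak m$-orthogonal to all polynomials of degree below $p/2-\ell$. Since $\mathfrak m$ is positive with infinite support, this is possible if and only if $p/2-\ell\le\ell$. ∎

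## IV. The Order Barrier

We first turn the formulas of Section III into nonlinear models. Given $a$ satisfying (11), let $K(\theta)=\sum_ja_j\max(j-\theta,0)$. Taylor's formula gives
$$
\int_0^rK(\theta)f''(h\theta)\,d\theta=h^{-2}\sum_ja_jf(jh),\qquad \int_0^rK=1. \tag{13}
$$
Let $P$ be the polynomial of degree at most $r$ with $P(jh)=q_{k+j}$ for $0\le j\le r$. For any smooth nonvanishing $\mu$, consider the equation
$$
\int_0^rK(\theta)\,\big(\mu(P)E[P]\big)(h\theta)\,d\theta=0. \tag{14}
$$
In the parallel case, $N=dX$ for a function $X$, and $E[q]=\frac{d^2}{dt^2}X(q)+(\nu V)(q)$. In that case we also consider
$$
h^{-2}\sum_ja_jX(q_{k+j})+\sum_jc_j(\nu V)(q_{k+j})=0. \tag{15}
$$
In both equations, $\Phi$ is $h$ times the left-hand side.

**Lemma 4.** *If (8) and (9) hold, then (14) is an $r$-step model of order $p$. In the parallel case, if (9) holds, then (15) is an $r$-step model of order $p$.*

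*Proof.* The quantities $(P(h\theta)-q_k)/h$, $\dot P(h\theta)$, and $h\ddot P(h\theta)$ are linear combinations of the velocities with coefficients depending only on $\theta$. By (1), $\Phi$ is smooth, and it is linear in the velocities at $h=0$. Consistency follows from $\int K=1$, since interpolation reproduces a smooth curve and its first two derivatives up to $O(h)$.

Now let $P$ interpolate a motion $q$ on $[0,rh]$, and put $e=P-q$. Then $e$ vanishes at the nodes, and $e^{(i)}=O(h^{r+1-i})$ for $i\le2$. By Newton's interpolation formula, each derivative of $e$ is bounded uniformly in $h$.

The expression $\mu E$ is affine in $\ddot q$, with a coefficient depending only on $q$. The remainder in its linearization at $q$ is therefore $O(|e|^2+|\dot e|^2+|e||\ddot e|)=O(h^{2r})$. Hence
$$
\mu(P)E[P]=(A_2e)''+(A_1e)'+A_0e+O(h^{2r}),
$$
with smooth covectors $A_i(t)$ independent of $h$. Choose $f_0=A_2e$, $f_1'=A_1e$, and $f_2''=A_0e$. By (13), the residual is
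$$
h^{-2}\sum_ja_j(f_0+f_1+f_2)(jh)+O(h^{2r}).
$$
The functions $f_0$, $f_1'$, and $f_2''$ vanish at the nodes. Thus $f_0$ contributes nothing. By Taylor's theorem and the two identities (10), $f_1$ and $f_2$ each contribute $O(h^p)$. Since $p\le2r$ by Lemma 3, the order is $p$.

For (15), smoothness and linearity follow from $\sum a_j=0$. Consistency and order follow from the second identity in (10), applied to the Taylor expansion of $X(q(t))$. ∎

No other model does better.

**Theorem 5.** *Assume (2), and let $r\ge2$. The highest order of an $r$-step model of (1) is*
$$
p_r=\begin{cases}2\lfloor 3r/4\rfloor&\text{in the nonparallel case,}\\[2pt] 4\lfloor r/2\rfloor&\text{in the parallel case.}\end{cases}
$$

*Proof.* Lemmas 3 and 4 give models of these orders. For the converse, take a model of order $p\ge1$. Dividing $\Phi$ by $\mu(q_k)$, we may assume $\mu=1$. Put
$$
a_j(q)=\big(\Lambda_{j-1}(q)-\Lambda_j(q)\big)\nu(q),\qquad \Lambda_{-1}=\Lambda_r=0. \tag{16}
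$$
These coefficients are continuous in $q$ and satisfy (11), by (6).

Let $q$ be a motion near the equilibrium, and let $J$ solve (3). Along a family of motions tangent to $J$, the coefficients $\tau_0,\dots,\tau_{p-1}$ vanish identically. Differentiating $h^2R_h(0)$ with respect to the parameter of the family gives
$$
\sum_{j=0}^rM_j(h)J(jh)=O(h^{p+2}). \tag{17}
$$
The covectors $M_j(h)$ are smooth and independent of $J$, and $M_j(0)=(\Lambda_{j-1}-\Lambda_j)(q(0))$.

Fix a smooth vector field $Y(t)\in\ker N$ along the motion, and put $g_j(h)=-M_j(h)Y(jh)$. We test (17) on $J=\xi\nu+t^mY$ for $m=0,1,\dots$, with the convention $0^0=1$. Since $B\nu=0$, equations (3) and (17) become
$$
\ddot\xi-(B\dot\nu+C\nu)\xi=B\frac{d}{dt}(t^mY)+t^mCY, \tag{18}
$$
$$
\sum_j\big(a_j(q(0))+O(h)\big)\,\xi(jh)=h^m\sum_jg_j(h)j^m+O(h^{p+2}). \tag{19}
$$

*The equilibrium.* Take $q\equiv0$. By (2), there is a constant $Y\in\ker N(0)$ with $\omega:=CY\neq0$. The solution of (18) with zero initial data is
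$$
\xi=\frac{\omega\,t^{m+2}}{(m+1)(m+2)}+O(t^{m+3}).
$$
For $0\le m\le p-1$, the coefficient of $h^{m+2}$ in (19) gives
$$
\sum_ja_j(0)j^{m+2}=(m+1)(m+2)\sum_j\frac{g_j''(0)}{2\omega}\,j^m.
$$
Together with (11), this is (9) for the coefficients $a_j(0)$ and $c_j=g_j''(0)/(2\omega)$. Lemma 3(b) now settles the parallel case.

*Nearby moving states.* In the nonparallel case there are states $(q^*,v^*)$ arbitrarily close to the origin with $\nabla_{v^*}\nu\ne0$. Take a motion starting at such a state, and choose $Y(0)=\nabla_{v^*}\nu\in\ker N$. Then
$$
\omega^*:=B(0)Y(0)=2|\nabla_{v^*}\nu|^2\ne0.
$$
Solve (18) with $\xi(0)=0$, taking $\dot\xi(0)=\omega^*$ if $m=0$ and $\dot\xi(0)=0$ otherwise. In either case,
$$
\xi=\frac{\omega^*t^{m+1}}{m+1}+O(t^{m+2}).
$$
For $0\le m\le p$, the coefficient of $h^{m+1}$ in (19) gives
$$
\sum_ja_j(q^*)j^{m+1}=(m+1)\sum_j\frac{g_j'(0)}{\omega^*}\,j^m.
$$
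Thus the coefficients $a_j(q^*)$ satisfy (8) for some $b$.

The polynomials $a$ that satisfy (8) for some $b$ form a linear subspace of $\mathbb R^{r+1}$, which is closed. Letting $q^*\to0$, we find that the coefficients $a_j(0)$ satisfy (8) as well as (9). Lemma 3(a) completes the proof. ∎

*Remark.* At rest, the actuated variables drive the unactuated one in (3) through two integrations. In nonparallel motion they drive it through one. A model that is smooth at the equilibrium must discretize both couplings with the same polynomial $a$, and this is the source of the ratio $3/2$.

For forward simulation one also wants a root condition. Let $a(z)$ have the coefficients (16) at $q=0$. Call the model *zero-stable* if $a(z)/(z-1)$ has degree $r-1$, its roots lie in the closed unit disk, and those on the circle are simple.

Dahlquist's theorem [12] concerns a linear $k$-step formula for first-order equations whose first characteristic polynomial has degree $k$ and satisfies this root condition. Its order is at most $k+1$ for odd $k$ and at most $k+2$ for even $k$.

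**Corollary 6.** *In the nonparallel case of Theorem 5, the highest order of a zero-stable $r$-step model is $2\lceil r/2\rceil$.*

*Proof.* By the preceding proof, a model of order $p$ satisfies (8), with $b(1)=\sum ja_j=0$. The pair $a/(z-1)$, $b/(z-1)$ is then an $(r-1)$-step formula of order $p$. Dahlquist's theorem gives the bound.

To attain it, take $a=(z-1)(z^{r-1}-1)/(r-1)$. Let $b$ and $c$ be the Taylor polynomials of degree $r$ of $a/\log z$ and $a/\log^2z$ at $1$. Then (8) and (9) hold with $p=r$. Symmetrization leaves $a$ unchanged and rounds $p$ up to an even number. Now apply Lemma 4. ∎

The first values are as follows.

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| parallel | 4 | 4 | 8 | 8 | 12 | 12 | 16 |
| nonparallel | 2 | 4 | 6 | 6 | 8 | 10 | 12 |
| nonparallel, zero-stable | 2 | 4 | 4 | 6 | 6 | 8 | 8 |

For instance, (14) with $a=\frac12(z-1)^2(z+1)$ is a zero-stable fourth-order model of the cart-pendulum.

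## V. Accuracy of the Discrete Controlled System

One might hope to compensate for a residual by a careful choice of discrete controls. The next lemma rules this out.

**Lemma 7.** *Let $p\ge2$, and suppose that the residual of a model along a motion $q$ is not $O(h^{p+1})$ uniformly on $[0,T]$. Then there is $c_0>0$ such that $\operatorname{err}_h(q)\ge c_0h^p$ for all small $h$.*

*Proof.* Let $m\le p$ be the first index with $\tau_m\not\equiv0$ on $[0,T]$. Choose $\chi\in C_c^\infty(0,T)$ with $\int\chi\tau_m\ne0$. Let $q_k=q(kh)+e_k$ solve the model, and put $\delta=\max|e_k|$. We may assume $\delta\le h^2$.

The second derivatives of $\Phi$ in the velocities are $O(h)$. Taylor's theorem therefore gives
$$
0=R_h[q](kh)+h^{-1}\Phi_qe_k+h^{-2}\sum_j\Phi_{v_j}\Delta e_{k+j}+O(\delta^2/h^2). \tag{20}
$$
The derivatives are evaluated on the samples of $q$ and are smooth functions of $(t,h)$. By (6), both $\Phi_q$ and $\sum_j\Phi_{v_j}$ vanish at $h=0$. The second and last terms of (20) are thus $O(\delta)$.

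Multiply (20) by $h\chi(kh)$ and sum over $k$. The third term becomes
$$
h^{-1}\sum_kG(kh,h)\Delta e_k,\qquad G(t,h)=\sum_j\chi(t-jh)\Phi_{v_j}(t-jh,h).
$$
Since $G(t,0)=0$, we have $G(t,h)-G(t-h,h)=O(h^2)$. Summation by parts has no boundary terms and shows that this sum is also $O(\delta)$. We conclude that
$$
h^m\Big(\int\chi\tau_m+o(1)\Big)=O(\delta),
$$
with constants independent of the discrete solution. ∎

Hence every $r$-step model in Theorem 5 has global error at least $c_0h^{p_r}$ on some motions arbitrarily close to the equilibrium. For the systems (4), we now show that these include closed-loop motions.

The continuous closed loops of [2], [4] consist of the shape equation and
$$
\rho\gamma\frac{d}{dt}\big(\dot s+\kappa_1\beta\dot\phi\big)+V_\varepsilon'(y)=D\dot y,\qquad y=s+\kappa_2\int_0^\phi\beta, \tag{21}
$$
where $\kappa_1=(1-1/\sigma)/\gamma$ and $\kappa_2=\kappa_1-1/(\rho\gamma)$. The constant $D\ge0$ is the strength of the emulated dissipation. We call $(\sigma,\rho,V_\varepsilon)$ *admissible* if $V_\varepsilon'(0)=0$ and the stability conditions of [4] hold:
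$$
-\frac{\beta^2(0)}{\alpha\gamma-\beta^2(0)}<\sigma<0,\qquad\rho<0,\qquad V_\varepsilon''(0)<0.
$$
They imply $\alpha/\beta^2(0)<\kappa_1<\kappa_2$. Eliminating $\ddot s$ by (5), we obtain
$$
m_1\ddot\phi=D\dot y-V_\varepsilon'(y)+G_1(\phi,\dot\phi),\qquad \ddot y=m_2\ddot\phi+G_2(\phi,\dot\phi). \tag{22}
$$
Here $G_1,G_2$ are smooth and independent of $D$. The functions $m_1=\rho\gamma(\kappa_1\beta-\alpha/\beta)$ and $m_2=\kappa_2\beta-\alpha/\beta$ do not vanish near $0$.

**Theorem 8.** *Consider (4) with $\beta$ not constant near $0$. Fix admissible gains, $D>0$, and a two-step model. There are initial states arbitrarily close to the equilibrium whose undamped and damped closed-loop motions $q^0$ and $q^D$ have the following property. For each small $T>0$ there is $c_0>0$ such that*
$$
\max\{\operatorname{err}_h(q^0),\operatorname{err}_h(q^D)\}\ge c_0h^2\quad\text{for all small }h.
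$$

*Proof.* Use $(\phi,y,\dot\phi,\dot y)$ as coordinates. Choose a small state with $\beta'(\phi)\dot\phi\ne0$ and $\dot y=0$. By (22), $\partial\ddot y/\partial y=-m_2V_\varepsilon''/m_1\neq0$, so we can also arrange $\ddot y\ne0$.

Let $[f]$ denote the value of $f$ for $q^D$ minus its value for $q^0$, at $t=0$. By (22), $[\ddot q]=0$ and $m_1[\phi^{(3)}]=D\ddot y\ne0$. Differentiating the shape equation once and twice gives $\alpha[\phi^{(3)}]+\beta[s^{(3)}]=0$ and
$$
\Omega:=\alpha[\phi^{(4)}]+\beta[s^{(4)}]=-2\beta'\dot\phi\,[s^{(3)}]\neq0.
$$

Express the model in terms of the middle configuration $q$, the mean velocity $v=(v_0+v_1)/2$, and $w=v_1-v_0$. By (6) and consistency,
$$
\Phi=\tilde\mu(q)\big(\alpha w^\phi+\beta w^s\big)+h\Psi(q,v,w,h),\qquad \Psi(q,v,0,0)=\tilde\mu(q)V_1'(\phi),
$$
where $\Psi$ is smooth and $\tilde\mu=\mu/\sqrt\alpha$. On the samples at $-h,0,h$ we have
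$$
v=\dot q+O(h^2),\qquad w=h\ddot q+\tfrac1{12}h^3q^{(4)}+O(h^5).
$$
Thus $[v]=O(h^2)$ and $[w]=O(h^3)$. Since $\Psi_v=O(h)$ when $w=O(h)$, it follows that $[\Psi]=O(h^3)$. Therefore
$$
R_h[q^D](-h)-R_h[q^0](-h)=\tfrac1{12}\tilde\mu\,\Omega\,h^2+O(h^3). \tag{23}
$$

If both residuals were $O(h^3)$ on $[0,T]$, their coefficients $\tau_0,\tau_1,\tau_2$ would vanish to infinite order at $t=0$. This contradicts (23), so Lemma 7 applies to one of the two motions. ∎

*Remarks.* Theorem 8 covers the cart-pendulum with quadratic $V_\varepsilon$ and every equation (7). Two closed loops are needed. For a single feedback law, one can write the residual along that law as a smooth function of $(q_k,v_k,h)$ and subtract it from $\Phi/h$. The resulting model is exact for that law.

For general $r$, we use the freedom in the shaping potential.

**Theorem 9.** *Consider (4), and let $r\ge2$.*

*(a) Fix an $r$-step model, admissible gains, and $D\ge0$. Given any neighborhood of the equilibrium, there is an arbitrarily $C^\infty$-small change of $V_\varepsilon$, supported away from $0$, with the following property. Some closed-loop motion in that neighborhood, on a short interval $[0,T]$, satisfies $\operatorname{err}_h(q)\ge c_0h^{p_r}$ for some $c_0>0$ and all small $h$.*

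*(b) There is an $r$-step model with $\operatorname{err}_h(q)=O(h^{p_r})$ for every motion near the equilibrium, on every compact time interval in its domain.*

*Proof.* (a) A motion is determined by the arbitrary function $\phi$ and by $(s,\dot s)(0)$. By (5), each $\tau_m(0)$ is a polynomial in $\ddot\phi(0),\dots,\phi^{(m+2)}(0)$, with coefficients smooth in the initial state. By Theorem 5, for some $m\le p_r$ this polynomial is nonzero on a nonempty open set of states in the given neighborhood. Choose such a state with $y\dot y\ne0$, and let $\bar q$ be its closed-loop motion.

Choose a polynomial $\pi(t)=O(t^2)$ such that $\tau_m(0)\ne0$ when $\phi=\bar\phi+\pi$. Let $q^\lambda$ be the motion with $\phi=\bar\phi+\lambda\pi$ and the same initial state. Its coefficient $\tau_m(0)$ is a nonzero polynomial in $\lambda$, and so is nonzero for all small $\lambda\ne0$.

Since $\dot y(0)\ne0$, time along $q^\lambda$ is a smooth function of $(y,\lambda)$ near $(y(0),0)$. Equation (21), evaluated on $q^\lambda$, therefore defines a function $V_{\varepsilon,\lambda}'(y)$ on a fixed interval about $y(0)\neq0$. It is smooth in $(y,\lambda)$ and equals $V_\varepsilon'$ at $\lambda=0$.

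Integrate $V_{\varepsilon,\lambda}'-V_\varepsilon'$ from $y(0)$, and multiply by a fixed cutoff equal to $1$ near $y(0)$ and supported away from $0$. The resulting change of $V_\varepsilon$ tends to zero in $C^\infty$ with $\lambda$, and it makes $q^\lambda$ a closed-loop motion near $t=0$. Lemma 7 gives the bound.

(b) Put $p=p_r$. Use (14) or (15), scaled so that $\mu E=\ddot s+(\alpha\ddot\phi+V_1')/\beta$. By (13), the variable $s$ enters only through $h^{-2}\sum a_js_{k+j}$. Set $\phi_k=\phi(kh)$ and $s_k=s(kh)+e_k$. With $S$ denoting the shift, the model becomes
$$
a(S)e=-h^{p+2}f,\qquad f_k=h^{-p}R_h[q](kh).
$$
The sequence $f$ samples a smooth function of $(t,h)$, so $(S-1)^rf=O(h^r)$.

Write $a=(z-1)^2\tilde a$, where $\tilde a(1)=1$, and choose polynomials $\pi_1,\pi_2$ with $\tilde a\pi_1+(z-1)^r\pi_2=1$. On sequences of length $O(1/h)$, each factor $S-z_0$ of $\tilde a(S)$ has a right inverse of norm $O(1/h)$ in the maximum norm: solve forward if $|z_0|\le1$ and backward otherwise. There are at most $r-2$ factors. Taking real parts, we find $\eta=O(h^2)$ with
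$$
\tilde a(S)\eta=(S-1)^r\pi_2(S)f.
$$
The sequence $\eta+\pi_1(S)f$ is then bounded, and $\tilde a(S)$ maps it to $f$. Solving
$$
(S-1)^2e=-h^{p+2}\big(\eta+\pi_1(S)f\big),\qquad e_0=e_1=0,
$$
gives $e=O(h^p)$. ∎

Finally, both two-step bounds are attained by discrete Lagrangians. For constant $\beta$ we use a variational modification of Numerov's formula.

**Theorem 10.** *For the system (4), the highest order of a discrete shape equation (7) is four if $\beta$ is constant near $0$, and two otherwise.*

*Proof.* The upper bounds are the case $r=2$ of Theorem 5. The midpoint Lagrangian of [4] has order two, because its residual, centered at the middle node, is even in $h$.

For constant $\beta$, let $L_0$ be the kinetic energy in (4), let $V=V_1+V_2$, and set
$$
L^d=hL_0(v_0)-\frac h2\big(V(q_0)+V(q_1)\big)+\frac{h^3}{12}L_2\Big(\frac{q_0+q_1}2,v_0\Big),
$$
$$
L_2=V_1''(\phi)\,\dot\phi\Big(\dot\phi+\frac\beta\alpha\dot s\Big)-\frac{V_1'(\phi)^2}{2\alpha}.
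$$
Write $\mathcal E=\alpha\ddot\phi+\beta\ddot s+V_1'$. Direct differentiation gives
$$
\frac d{dt}\frac{\partial L_2}{\partial\dot\phi}-\frac{\partial L_2}{\partial\phi}=\frac{d^2}{dt^2}V_1'(\phi)+\frac{V_1''}{\alpha}\mathcal E.
$$
The first two terms of $L^d$ contribute $\mathcal E+\frac{h^2}{12}(\alpha\phi^{(4)}+\beta s^{(4)})+O(h^4)$ to the centered residual. The full centered residual is therefore
$$
\mathcal E+\frac{h^2}{12}\Big(\ddot{\mathcal E}+\frac{V_1''}{\alpha}\mathcal E\Big)+O(h^4),
$$
which is $O(h^4)$ along every motion. ∎

## VI. Conclusions

We have found the highest order of an $r$-step shape equation near a linearly controllable equilibrium with one unactuated direction. For the systems of [4], the answer depends on whether $\beta$ is constant, which is also the case in which [4] notes that its additional matching terms vanish.

For the cart-pendulum, no smooth, consistent discrete Lagrangian raises the order of the unforced shape equation above two. Higher order requires leaving the class of two-step models, for example through more steps or through additional unknowns such as momenta and stage controls.

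The optimal models constructed here for $r>2$ are not claimed to be variational, and those exceeding the bound of Corollary 6 in the nonparallel case cannot be zero-stable. We leave open the corresponding barriers for multipoint discrete Lagrangians and for several unactuated directions.
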